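# How Narrow Can One Layer Be? Width Thresholds for High-dimensional Neural Tangent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Ling, Qiu and Liao [6] give a deterministic formula for the training loss of a deep network on a two-class Gaussian mixture, assuming that every layer is much wider than the sample size $n$. We determine how far this assumption can be relaxed in one layer. We study the actual, nonlinear gradient flow over a fixed time horizon, with $n$ proportional to the input dimension, Gaussian weights, and smooth, bounded, centered activations. One layer has width $d\to\infty$, and the other widths are sent to infinity first. Let $k_*$ be the product of the Hermite ranks of the activations that come *after* this layer. The formula fails when $d\le c_0n^{1/k_*}$, for a constant $c_0>0$. If $k_*\ge2$, it holds whenever $n^{1/k_*}\ll d\ll n$. We also find the exact limit in every regime $d^m\ll n\ll d^{m+1}$, $m\geq1$. Below the threshold, the loss jumps at time zero and then follows a single exponential that does not depend on the class means. In all these regimes the output on a fresh input becomes insensitive to its class.

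## 1. Introduction

The neural tangent kernel (NTK) [10] reduces the training of a very wide network to a linear differential equation. For Gaussian mixture data, Du et al. [6] combine this equation with the kernel equivalents of [9]. They express the training mean squared error (MSE) through the Marčenko–Pastur law and one spike, which carries the class signal. All hidden widths are assumed to be much larger than $n$, and their experiments at widths near $2n$ show a visible gap from actual training. They also observe that sine and cosine networks behave very differently.

We show that the activations decide how much width the formula needs. With one layer of width $d$, the others infinitely wide, and under Assumptions 1–3 below, we prove:

(i) **A lower bound.** The formula of [6] fails if $d\to\infty$ and $d^{k_*}\le c_0n$ (Theorem 1). A sine network therefore needs linear width in each layer.

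(ii) **The exact dynamics between integer powers.** If $d^m\ll n\ll d^{m+1}$, the MSE at each fixed positive time converges to an explicit exponential. Neither the Marčenko–Pastur law nor the spike appears in it (Theorem 2).

(iii) **A matching upper bound.** If $k_*\ge2$, the formula of [6] holds for $n^{1/k_*}\ll d\ll n$ (Corollary 3). For the first layer of a cosine network with three hidden layers, the threshold is $n^{1/4}$.

The closest earlier work is by Littwin et al. [12]. They derive the training equations of an infinitely wide network with a bottleneck, for fixed $n$ and $d$ and one hidden layer after the bottleneck, and they observe faster training in experiments. We solve such equations as $n,d\to\infty$. Bottleneck networks are deep Gaussian processes at initialization [1], and their tangent kernel need not stay constant [13]. Fan and Wang [7] compute the NTK spectrum at initialization for widths proportional to $n$, and note that it simplifies when $\mathbb E\sigma'=0$. The works [2, 15] bound the smallest NTK eigenvalue when some or all layers have sublinear width. These results do not determine the loss curve at sublinear width. Our proof borrows from [8] the splitting of a kernel into a low-degree part and a nearly diagonal part. Here the inputs of that kernel move during training.

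**Notations.** We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The variable $\xi$ is standard normal, and $a\ll b$ means $a/b\to0$. "With high probability" (w.h.p.) means with probability tending to one.

**Organization of the paper.** Section 2 describes the model and recalls the formula of [6]. Section 3 states the results, and Section 4 works out examples. The proofs are in the appendices.

## 2. System Model and Preliminaries

### 2.1. System model

The data are $x_i=(y_i\boldsymbol\mu+z_i)/\sqrt p$, $i\le n$, where the uniform signs $y_i$ and the vectors $z_i\sim\mathcal N(0,I_p)$ are all independent. The network is
$$h_0=x,\qquad h_k=\sigma_k(W_kh_{k-1})/\sqrt{d_k}\quad(1\le k\le L),\qquad f(x)=\tau\,w^\top h_L ,$$
with $L$ and $\tau>0$ fixed. All weights follow the gradient flow of $\frac12\sum_i(f(x_i)-y_i)^2$ at a fixed rate $\eta>0$.

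**Assumption 1 (Data).** $n/p\to c\in(0,\infty)$ and $\|\boldsymbol\mu\|=O(1)$.

**Assumption 2 (Weights and widths).** The initial weights are independent standard Gaussians. One layer $\ell\in\{1,\dots,L\}$ has width $d=d(n)\to\infty$. The other hidden layers have width $N$, and $N\to\infty$ before $n\to\infty$.

**Assumption 3 (Activations).** Each $\sigma_k$ is smooth and bounded, with bounded derivatives of every order. Moreover $\mathbb E\sigma_k(\xi)=0$ and $\mathbb E\sigma_k(\xi)^2=1$.

Unit variance is only a normalization. A centered network of [6] with layer variances $\tau_k^2$ takes this form on replacing $\sigma_k$ by $\sigma_k(\tau_{k-1}\cdot)/\tau_k$ and setting $\tau=\tau_L$.

The dual activation [5] is $\hat\sigma_k(\rho)=\mathbb E\sigma_k(\xi)\sigma_k(\xi')$, where $\xi,\xi'$ are standard normals with correlation $\rho$. Its order of vanishing at $0$ is the *Hermite rank* of $\sigma_k$. Put
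$$k_*=\prod_{k=\ell+1}^L\operatorname{rank}(\sigma_k),\qquad\chi_k=\mathbb E\sigma_k'(\xi)^2,\qquad\kappa_0=1,\quad\kappa_k=1+\chi_k\kappa_{k-1},$$
with $k_*=1$ if $\ell=L$. Starting from $a^{[\ell]}(\rho)=b^{[\ell]}(\rho)=\rho$, define
$$a^{[k]}=\hat\sigma_k(a^{[k-1]}),\qquad b^{[k]}=a^{[k]}+b^{[k-1]}\hat\sigma_k'(a^{[k-1]}).$$
Expand $\tau^2a^{[L]}=\sum_ja_j\rho^j$ and $\tau^2b^{[L]}=\sum_jb_j\rho^j$. By induction on the layers, both series have nonnegative coefficients and start exactly at degree $k_*$, and
$$\sum_ja_j=\tau^2,\qquad\sum_j(b_j+\kappa_{\ell-1}\chi_\ell\,ja_j)=\tau^2\kappa_L.\tag{1}$$

### 2.2. Learning dynamics with and without a narrow layer

When all layers are wide, Theorem 4 of [6] predicts the normalized training MSE
$$\bar E_t=\frac{e^{-2\eta\beta_0t}}2\int e^{-2\eta\beta_1tx}\left[\Big(\alpha_0+\alpha_1x+\frac1{1+\|\boldsymbol\mu\|^2}\Big)\mu_{\rm MP}(dx)+\frac{\|\boldsymbol\mu\|^2\,\nu(dx)}{1+\|\boldsymbol\mu\|^2}\right].\tag{2}$$
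Here $\mu_{\rm MP}$ is the Marčenko–Pastur law of mean one. The probability measure $\nu$ has bounded support, with an atom at the spike when $\|\boldsymbol\mu\|^2>c^{-1/2}$. The coefficients $\alpha_1,\beta_1$ vanish if $\mathbb E\sigma_k'(\xi)=0$ for some $k$.

We fix the other two coefficients by $\alpha_0+\alpha_1=\tau^2$ and $\beta_0+\beta_1=\tau^2\kappa_L$. Taking normalized traces in the kernel equivalents forces these values, although the expressions printed in [6] differ from them in general.

For a narrow layer, write $\varphi=\sigma_\ell$, $h(u)=\varphi(u)/\sqrt d$ and $f(x)=F(U(x))$, where $U(x)=W_\ell h_{\ell-1}(x)\in\mathbb R^d$. Let $A^\circ,B^\circ$ be the infinite-width covariance and NTK of one coordinate of $U$. Let $A,B$ be those of the upper network $F$. Functions of $h$ are also regarded as functions of $u$, and $\nabla$ is the gradient in $u$.

**Proposition 1 (Bottleneck equations, cf. [12]).** *Fix $n,p,d$. As $N\to\infty$, the outputs on any finite set of inputs converge in law, uniformly on bounded time intervals, to $f_t(x)=F_t(U_t(x))$, where*
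$$\partial_tU_t(x)=-\eta\sum_jB^\circ(x,x_j)\,r_j\nabla F_t(u_j),\qquad\partial_tF_t(u)=-\eta\sum_jB(u,u_j)\,r_j,\tag{3}$$
*with $u_j=U_t(x_j)$ and $r_j=F_t(u_j)-y_j$. The coordinates of $U_0$ and the function $F_0$ are independent centered Gaussian processes, with covariances $A^\circ$ and $A$ respectively.*

Appendix B includes a proof for our setting. Our object is the training MSE of this nonlinear system,
$$\hat E_t=\frac1{2n}\sum_i(f_t(x_i)-y_i)^2.$$

## 3. Main Results

We begin with the lower bound, which is proved in Appendix B.

**Theorem 1 (Lower bound on the width).** *Under Assumptions 1–3, there are $t_0,c_0>0$, independent of the sequence $d(n)$, such that $d^{k_*}\le c_0n$ implies*
$$\limsup_{n\to\infty}\big(\mathbb E\hat E_{t_0}-\bar E_{t_0}\big)\le-a_{k_*}/4<0 .$$
*Moreover, $\hat E_{t_0}-\bar E_{t_0}$ then does not tend to zero in probability.*

The next result identifies what replaces (2). For an integer $m\ge1$, put
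$$\alpha^{(m)}=\sum_{j>m}a_j,\qquad\beta^{(m)}=\sum_{j>m}\big(b_j+\kappa_{\ell-1}\chi_\ell\,ja_j\big).$$

**Theorem 2 (Precise dynamics with a sublinear layer).** *Let Assumptions 1–3 hold and fix $m\ge1$. Suppose that $d\ll n\ll d^{m+1}$. If $m\ge k_*$, suppose also that $d^m\ll n$. Then:*

*(a) In probability, uniformly for $t$ in compact subsets of $(0,\infty)$,*
$$\hat E_t\longrightarrow\frac{1+\alpha^{(m)}}2\,e^{-2\eta\beta^{(m)}t}.\tag{4}$$

*(b) For each fixed $t>0$ and a fresh $z\sim\mathcal N(0,I_p)$,*
$$f_t\Big(\frac{\boldsymbol\mu+z}{\sqrt p}\Big)-f_t\Big(\frac{-\boldsymbol\mu+z}{\sqrt p}\Big)\longrightarrow0\quad\text{in probability.}$$

**Proof sketch of Theorem 2.** Up to a negligible remainder, the part of $F_0$ of degree at most $m$ in $h$ can be removed by a parameter change of size $o(\sqrt n)$. Training removes it in vanishing time. The remaining function has nearly orthogonal gradients at different samples, and the remaining kernel is nearly diagonal. This suggests that all residuals decay at the rate $\eta\beta^{(m)}$.

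The difficulty is that low-degree functions remain almost free to use, and they could grow back together with the moving features. We bound their size by the error in the residuals, uniformly over all functions that training can reach. We then show that they enter an energy comparison only at second order. The full proof is in Appendix C. ■

**Corollary 3 (The exponent is sharp).** *Under Assumptions 1–3, if $k_*\ge2$ and $n^{1/k_*}\ll d\ll n$, then $\hat E_t-\bar E_t\to0$ in probability for every $t>0$.*

**Proof.** Some activation has $\mathbb E\sigma_k'(\xi)=0$, so $\alpha_1=\beta_1=0$ and $\bar E_t=\frac12(1+\tau^2)e^{-2\eta\tau^2\kappa_Lt}$. By (1), this equals (4) with $m=k_*-1$. ■

For $m\ge k_*$, the limit (4) starts strictly below the initial loss $(1+\tau^2)/2$. The narrow layer thus causes an immediate drop in the loss. Narrowing it further can only enlarge the drop and lower the later decay rate. Part (b) gives $\mathbb E[y\,\psi(f_t(x))]\to0$ for a fresh pair $(x,y)$ and every bounded Lipschitz $\psi$. Whatever fitting of the labels occurs is therefore memorization, for any fixed signal strength.

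We do not obtain the limit in the windows $d^j\asymp n$ with $j\ge k_*$. We also do not treat several narrow layers at once, or times that grow with $n$.

## 4. Examples

The following table covers the two architectures used in the experiments of [6], each with three hidden layers. One layer is narrowed at a time.

| Activation | Narrow layer | $k_*$ | (2) fails for | (2) holds for |
|---|---|---|---|---|
| sine | 1, 2 or 3 | 1 | $d\le c_0n$ | no sublinear $d\to\infty$ |
| centered cosine | 3 | 1 | $d\le c_0n$ | no sublinear $d\to\infty$ |
| centered cosine | 2 | 2 | $d\le c_0n^{1/2}$ | $n^{1/2}\ll d\ll n$ |
| centered cosine | 1 | 4 | $d\le c_0n^{1/4}$ | $n^{1/4}\ll d\ll n$ |

For a cosine network with $L\ge2$ hidden layers, the first layer has threshold $n^{2^{1-L}}$.

For an explicit curve, take $\ell=L-1$, $\tau=1$ and $\sigma_L$ proportional to $\sin$. Then $\sum a_j\rho^j=\sinh\rho/\sinh1$ and $b_j=(j+1)a_j$. For $\sqrt n\ll d\ll n$,
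$$\alpha^{(1)}=1-\frac1{\sinh1},\qquad\beta^{(1)}=\alpha^{(1)}+\kappa_{L-1}\tanh\tfrac12 .$$
The loss jumps from $1$ to about $0.575$ and then decays exponentially. If instead $\ell=L$, then $\alpha^{(m)}=\beta^{(m)}=0$, and the loss tends to $1/2$ at every fixed positive time.

---

Appendix A collects the tools. Appendix B proves Proposition 1 and Theorem 1, and Appendix C proves Theorem 2. We rescale time so that $\eta=1$.

For an array with $n$ rows, or a vector in a feature space, we write $|\cdot|_n=n^{-1/2}\|\cdot\|_F$, with inner product $\langle\cdot,\cdot\rangle_n$. A subscript $S$ sets the rows outside $S$ to zero. Norms $\|\cdot\|_{L^s}$ of functions on $\mathbb R^d$ refer to the standard Gaussian measure $\mathsf P$.

## Appendix A. Useful lemmas

**Lemma 1 (Gaussian tools).**

*(i) Let $u_1,\dots,u_n$ be jointly Gaussian, each with law $\mathsf P$, with joint covariance at most $C_0I$. Then $\mathbb E\prod_i f_i(u_i)\le\prod_i\|f_i\|_{L^{C_0}}$ for $f_i\ge0$ [3, Theorem 1]. Hence, for a set $\mathcal S$ and a function $0\le f\le1$,*
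$$\mathbb P\big(\#\{i:u_i\in\mathcal S\}\ge\varepsilon n\big)\le2^n\mathsf P(\mathcal S)^{\varepsilon n/C_0},\qquad\mathbb P\Big(\Big|\frac1n\sum_if(u_i)-\mathsf Pf\Big|>\varepsilon\Big)\le2e^{-2n\varepsilon^2/C_0}.\tag{5}$$

*(ii) Let $\mathcal G$ be a centered Gaussian process and $\|\cdot\|_*$ a seminorm. The ball of radius $R$ in the reproducing kernel Hilbert space (RKHS) of $\mathcal G$ has an $\varepsilon$-net for $\|\cdot\|_*$ of size at most $\exp(CR^2(\mathbb E\|\mathcal G\|_*)^2/\varepsilon^2)$. This is the dual Sudakov inequality [11, Section 3.3].*

*(iii) For $\gamma$ in that RKHS and $s>0$, $\mathbb P(\gamma+s\mathcal G\in\mathcal A)^2\le e^{\|\gamma\|^2/s^2}\,\mathbb P(s\mathcal G\in\mathcal A)$.*

The bounds (5) follow by a union bound and by Hoeffding's lemma. Part (iii) is the Cameron–Martin formula followed by Cauchy–Schwarz.

A *polynomial* will mean a polynomial $\pi$ in the $d$ coordinates of $\varphi(u)$. Let $\partial^k\pi$ be its derivative tensors in those variables, and put $[\pi](u)=\sum_{k\ge1}\|\partial^k\pi(u)\|_F$.

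**Lemma 2 (Polynomials).** *For polynomials of degree at most $J_0$, with constants independent of $d$,*
$$\|\pi\|_{L^8}+\|[\pi]\|_{L^8}\le C\|\pi\|_{L^2},\qquad\sup_{\|u'-u\|\le R}\big(\|\nabla\pi(u')\|+\|\nabla^2\pi(u')\|\big)\le C(1+R)^{J_0}[\pi](u).$$

**Proof.** The variable $\varphi(\xi)$ is bounded and has infinite support. Expand $\pi$ in products of its orthonormal polynomials. Hypercontractivity for bounded orthonormal ensembles [14, Section 3] gives $\|\pi\|_{L^8}\le C\|\pi\|_{L^2}$.

The derivative $\partial_k$ is bounded on univariate polynomials of degree at most $J_0$, and it kills products not involving coordinate $k$. Each product involves at most $J_0$ coordinates, so $\sum_k\|\partial_k\pi\|_{L^2}^2\le C\|\pi\|_{L^2}^2$. Iterate this, and apply hypercontractivity and Minkowski's inequality to the entries of $\partial^k\pi$. The second bound is Taylor's formula, since $\varphi'$ and $\varphi''$ are bounded. ■

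Write $q=\|h\|^2$, $q'=\|h'\|^2$ and $\rho=\langle h,h'\rangle$.

**Lemma 3 (Feature maps).** *Each of $A,B,A^\circ,B^\circ$ is a smooth function of $(q,q',\rho)$ that does not depend on the dimension. Each has a feature map $h\mapsto\bigoplus_{j\ge0}\psi_j(q)\otimes h^{\otimes j}$, with $\psi_j$ Hilbert-valued and smooth for $q>0$. On bounded sets, every derivative of this map is bounded in operator norm, uniformly in the dimension. The kernel $B-A$ is positive semidefinite.*

**Proof.** Let $(X,X')$ be a centered Gaussian pair with variances $v,v'$ and covariance $\varrho$. Mehler's formula reads
$$\mathbb E\sigma(X)\sigma(X')=\sum_j\frac{\varrho^j}{j!}\,\mathbb E\sigma^{(j)}(\sqrt v\,\xi)\;\mathbb E\sigma^{(j)}(\sqrt{v'}\xi).$$
Kernels $\sum_jk_j(q,q')\rho^j$ with positive semidefinite $k_j$ are closed under sums and products. The layer recursions [10] therefore keep this form, and they write $B$ as $A$ plus such a kernel.

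By Gaussian integration by parts, each derivative of the left side in $(v,v',\varrho)$ is a multiple of some $\mathbb E\sigma^{(i)}(X)\sigma^{(j)}(X')$. It is thus bounded and continuous up to degenerate covariances. Finally, squared norms of directional derivatives of a feature map are mixed derivatives of its kernel. ■

**Splitting by degree.** Fix $m\ge1$, and let $\Phi(u)\in\mathcal H$ be this feature map for $B$. For $g\in\mathcal H$ write $g(u)=\langle g,\Phi(u)\rangle$. Decompose $\Phi=\Phi_<+\Phi_{\rm rem}+\Phi_>$ orthogonally, where:

- $\Phi_>$ consists of the blocks $j>m$;
- $\Phi_<$ is the projection onto $\bigoplus_{j\le m}\mathbb R\psi_j(1)\otimes(\mathbb R^d)^{\otimes j}$.

Since $\|\psi_j(1)\|^2=b_j$, the latter space has dimension at most $\mathfrak r$, where $\mathfrak r=0$ if $m<k_*$ and $\mathfrak r=(m+1)d^m$ otherwise. The finitely many radial factors of $\Phi_{\rm rem}$ vanish at $q=1$, and $\|\nabla q\|^2\le C/d$. Hence
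$$\|\Phi_{\rm rem}(u)\|^2+\|\nabla\Phi_{\rm rem}(u)\|_F^2\le C\big((q-1)^2+1/d\big).\tag{6}$$
By Cauchy–Schwarz, the kernel $B_{>j}$ of the blocks above $j$ is at most $C(|\rho|/\sqrt{qq'})^{j+1}$ in absolute value. Thus
$$|B_{>j}(h,h')|\le C_j\big(|\rho|+|q-1|+|q'-1|\big)^{j+1}.\tag{7}$$

The same splitting and bounds apply to $A$, and give $F_0=F_<+F_{\rm rem}+F_>$. The squared norm of $F_<$ in the RKHS of $A$ has mean at most $\mathfrak r$. As $B-A$ is positive semidefinite, $F_<=g_0(\cdot)$ for some $g_0\in\mathcal H$ with $\mathbb E\|g_0\|^2\le\mathfrak r$. We put $G=F_{\rm rem}+F_>$.

**Lemma 4 (Random functions).** *Let $Z(h)=\mathcal W(\tilde\Phi(h))$, where $\tilde\Phi$ is an orthogonal projection of the feature map of $A$ or $B$. Suppose that $\mathcal W$ is a centered linear process and $\mathcal W(a)$ has sub-Gaussian norm at most $C\|a\|$. Then, for all $u,u'$,*
$$\|\nabla Z(u)\|\le C_Z,\qquad\|\nabla Z(u')-\nabla Z(u)\|\le C_Z\frac{1+\|\nabla_hZ(h(u))\|_\infty}{\sqrt d}\|u'-u\|,$$
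*where each moment of $C_Z$ is bounded independently of $d$.*

**Proof.** Index the first and second directional derivatives in $h$ by a point with $\|h\|\le\|\varphi\|_\infty$ and by unit directions. The index sets are bounded and have dimension at most $3d$. By Lemma 3, the increments are sub-Gaussian for the Euclidean metric. Dudley's inequality [16, Section 8.1] bounds the suprema of $\|\nabla_hZ\|$ and $\|\nabla_h^2Z\|$ by $C\sqrt d$ in every moment. Now use $\nabla Z=d^{-1/2}\varphi'(u)\circ\nabla_hZ$. ■

Let $x_i^*=z_i/\|z_i\|$, $\Theta=[B^\circ(x_i,x_j)]$ and $\Theta^*=[B^\circ(x_i^*,x_j^*)]$. Note that $\Theta^*_{ii}=\kappa_{\ell-1}$ and $A^\circ(x_i^*,x_i^*)=1$.

**Lemma 5 (The lower kernels).** *There are $C,c_1>0$ such that w.h.p. the quantities $\|[A^\circ(x_i^*,x_j^*)]\|$, $\|\Theta^*\|$, $\|\Theta\|$ and $\|\Theta-\Theta^*\|_F$ are at most $C$, and every principal submatrix of $\Theta$ of size at most $c_1n$ dominates $c_1I$.*

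**Proof.** Let $M=[\langle x_i^*,x_j^*\rangle]$. Gaussian singular value bounds [16] and a union bound over subsets show that w.h.p. $\|M\|\le C$, and that its principal submatrices of size at most $c_1n$ dominate $I/2$.

By centering, the two kernels on the sphere are nonnegative combinations of the matrices $M^{\circ j}$ with $j\ge1$. For any correlation matrix $M'$, Schur's product theorem gives $\lambda_{\min}(M)I\preceq M\circ M'\preceq\|M\|I$, and likewise for submatrices. This gives the upper and lower bounds at the points $x_i^*$.

Let $\Lambda$ be the feature map of $B^\circ$. The independent variables $p\|x_i-x_i^*\|^2$ have bounded moments. So w.h.p., for all $S$, Lemma 3 and Cauchy–Schwarz give
$$\sum_{i\in S}\|\Lambda(x_i)-\Lambda(x_i^*)\|^2\le C\sqrt{\#S/n}.$$
The claims for $\Theta$ follow after decreasing $c_1$. ■

## Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Consider $F$, or one coordinate of $U$, as a network of width $N$ on a fixed ball of inputs. If it has no hidden layer, it is Gaussian at initialization and its tangent kernel is constant. Otherwise let $\mathbf z_k$ be its preactivations, and let $\mathbf c_k$ be $\sqrt N$ times its gradient with respect to $\sigma_k(\mathbf z_k)$.

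At initialization, every input derivative of every coordinate of $\mathbf z_k$ and $\mathbf c_k$ has moments bounded uniformly in $N$. For $\mathbf z_k$ this follows by induction, since it is Gaussian given the preceding layers. For $\mathbf c_k$, write $\mathbf c_k=J_k^\top w$. Here $w$ is the Gaussian readout, and $J_k$ is a product of matrices $W/\sqrt N$ and $\operatorname{diag}\sigma'(\mathbf z)$. Hölder's inequality bounds the moments of the normalized Schatten $s$-norms of the derivatives of $J_k$. For $s\ge2$, these control the average $s$-th power of the column norms. Exchangeability of the neurons then gives the claim.

By Sobolev embedding, the moment bounds hold for the $C^s$ norm of each coordinate, for every $s$. The initial function and tangent kernel are therefore tight in each $C^s$. Their finite-dimensional limits are the Gaussian process and the NTK, which is diagonal across outputs [17]. So they converge in each $C^s$. Also, the largest $C^s$ norm of a coordinate is $O_{\mathbb P}(N^\varepsilon)$ for every $\varepsilon>0$.

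Up to time $T$, the squared displacement of the weights is at most $T$ times the initial loss, which is tight. Apply the product rule in the recursions
$$\mathbf z_{k+1}=W_{k+1}\sigma_k(\mathbf z_k)/\sqrt N,\qquad\mathbf c_k=W_{k+1}^\top\big(\sigma_{k+1}'(\mathbf z_{k+1})\circ\mathbf c_{k+1}\big)/\sqrt N.$$
Since $\|W\|/\sqrt N=O_{\mathbb P}(1)$, a forward and then a backward induction show that these vectors and their input derivatives move by $O_{\mathbb P}(N^\varepsilon)$ in Euclidean norm, for every $\varepsilon>0$. The tangent kernel is a polynomial in their normalized inner products and the inner product of the inputs. It thus moves by $o_{\mathbb P}(1)$ in each $C^s$.

Consequently $((u_i)_i,F)\in\mathbb R^{n\times d}\times C^2$ solves (3) up to a uniformly vanishing error, with $F$ viewed as a function of $h$. The vector field in (3) is locally Lipschitz on this space, and its solutions are global by (8) below. Skorokhod representation and Gronwall's inequality finish the proof. Additional inputs are carried along in the same way. ■

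**An energy inequality.** Write $F_t=G+g_t$ with $g_t\in\mathcal H$. Let $u=u(t)$ be the array with rows $u_i$, and let $P$ have rows $P_i=r_i\nabla F_t(u_i)$. Put $|P|_\Theta^2=\langle P,\Theta P\rangle_n$. Then (3) gives
$$\dot u=-\Theta P,\qquad\dot g=-\sum_ir_i\Phi(u_i),\qquad\frac{d}{dt}\frac{|r|_n^2}2=-|P|_\Theta^2-|\dot g|_n^2.\tag{8}$$
In particular $|u(s)-u(0)|_n\le\sqrt{s\|\Theta\|}\,|r(0)|_n$. Since $g(u)=r-(G(u)-y)$,
$$\frac d{dt}|g|_n^2=-2\langle r,g(u)\rangle_n\le-|r|_n^2+|G(u)-y|_n^2 .$$
Integrate, and use that $|r|_n$ is nonincreasing. With $C_G$ from Lemma 4,
$$|r(t)|_n^2\le\Big(|G(u(0))-y|_n+C_G\sqrt{t\|\Theta\|}\,|r(0)|_n\Big)^2+\frac{|g_0|_n^2}t.\tag{9}$$

**Proof of Theorem 1.** Take $m=k_*$. The process $G$ is centered and independent of $(u(0),y)$. Its variance is a bounded function of $q$, continuous at $q=1$, where it equals $\tau^2-a_{k_*}$. Since $p,d\to\infty$, each $\|h(u_i(0))\|$ tends to $1$ in probability. Thus
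$$\mathbb E|G(u(0))-y|_n^2\to1+\tau^2-a_{k_*}.$$
Both $C_G$ and $|r(0)|_n$ have bounded moments. Use (9) on the event of Lemma 5, and $|r(t)|_n\le|r(0)|_n$ off it. This yields
$$\limsup_n2\,\mathbb E\hat E_t\le\Big(\sqrt{1+\tau^2-a_{k_*}}+C\sqrt t\Big)^2+\frac{Cc_0}t .$$
On the other hand, (2) gives $2\bar E_t\ge1+\tau^2-Ct$. Choose $t_0$ small, and then $c_0$ small. Finally, $\hat E_{t_0}\le\hat E_0$ is uniformly integrable, so convergence in probability would imply convergence of the means. ■

## Appendix C. Precise dynamics with a sublinear layer

We construct a reference trajectory in C.1. In C.2 we prove estimates that hold simultaneously for all functions that training can reach. In C.3 we compare the two trajectories by a relative energy argument, in the spirit of [4]. Fresh inputs are treated in C.4.

The hypotheses of Theorem 2 give
$$d=o(n),\qquad\mathfrak r=o(n),\qquad n=o(d^{m+1}).$$
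Fix a horizon $T$ and abbreviate
$$\alpha=\alpha^{(m)},\qquad b=\sum_{j>m}b_j,\qquad a'=\chi_\ell\sum_{j>m}ja_j,\qquad\beta^\circ=\kappa_{\ell-1}a',\qquad\beta=b+\beta^\circ=\beta^{(m)}.$$

From now on $o(1)$ is meant in probability, and $X\approx Y$ means $|X-Y|_n=o(1)$, or $X-Y=o(1)$ for scalars. The letter $C$ may denote a quantity that is bounded in probability. Restricting to events of probability arbitrarily close to one makes these bounds deterministic. We write $\varepsilon_n$ for deterministic sequences tending to zero sufficiently slowly, and $\omega(x)=x\sqrt{\log(3/x)}$ for $0<x\le1$.

### C.1. The reference trajectory

Put $u_i^*=U_0(x_i^*)$, and let $\mathcal F$ be the $\sigma$-field generated by $(x_i^*,u_i^*)_i$. The labels are independent of $\mathcal F$. Lemma 3 gives $\mathbb E\|u_i(0)-u_i^*\|^2\le Cd/p$, so $u(0)\approx u^*$. By Lemma 5, w.h.p. the bounds (5) apply to $u^*$ conditionally on $x^*$.

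Let $q_i$ and $\rho_{ij}$ be the squared norms and inner products of the vectors $h(u_i^*)$. Given $x^*$, they are averages of $d$ independent bounded variables. The mean of $q_i$ is $1$, and that of $\rho_{ij}$ is at most $|\langle x_i^*,x_j^*\rangle|$ in absolute value. Hence, for every $s$,
$$\mathbb E\big(|\rho_{ij}|+|q_i-1|\big)^s\le C_sd^{-s/2}\qquad(i\ne j).\tag{10}$$
In particular the maximum of these quantities over $i\neq j$ is $o(1)$. The bound (10) also holds for two independent points with law $\mathsf P$.

**Lemma 6 (Reference objects).** *There are $r^*\in\mathbb R^n$, $\Gamma\in\mathbb R^{n\times d}$, $v\in\mathcal H$ and an orthogonal projection $Q$ on $\mathbb R^n$ with the following properties.*

*(a) Given $\mathcal F$, $r^*$ and $\Gamma$ are independent. The entries of $r^*$ are i.i.d., symmetric and sub-Gaussian, with variance $1+\alpha$. The array $\Gamma$ is centered Gaussian, with covariance of norm at most $\varepsilon_n$ and trace at most $Cn$. Moreover $\max_i\|\Gamma_i\|\le C$, $G(u^*)-y\approx r^*$ and $\nabla G(u^*)\approx\Gamma$.*

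*(b) Put $P^*=\operatorname{diag}(r^*)\Gamma$ and $\Delta=-\Theta^*P^*$. Then*
$$(\Gamma_i\cdot\Delta_i)_i\approx-\beta^\circ r^*,\qquad\|P^*\|=o(\sqrt n),\qquad\Theta P^*\approx-\Delta,\qquad\frac1n\sum_ie^{\|\Delta_i\|^2/C}\le C.$$

*(c) The function $v$ is $C$-Lipschitz, $\|v\|_{L^2}=o(1)$, $v(u^*)\approx-br^*$ and $|v|_n^2\approx b(1+\alpha)$. Uniformly over $\gamma\in\mathcal H$,*
$$|Q\gamma(u^*)|_n\le C|\gamma|_n,\qquad\langle\gamma,v\rangle_n=-\langle r^*,Q\gamma(u^*)\rangle_n+o(1)|\gamma|_n.$$

*(d) Let $\Pi_S$ be the projection onto $\ker Q+\mathbb R^S$. Uniformly over $x\le1$ and $\#S\le x^2n$,*
$$|\Delta_S|_n+|\Pi_Sr^*|_n\le C\omega(x)+o(1).$$

**Proof.** *(a)* By (6) and (10), $F_{\rm rem}(u^*)\approx0$ and $\nabla F_{\rm rem}(u^*)\approx0$. Let $\mathbf A$ be the conditional covariance of $F_>(u^*)$. By (7) and (10),
$$\|\mathbf A-\alpha I\|_F^2\le o(n)+Cn^2d^{-m-1}=o(n).$$
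Write $F_>(u^*)=\mathbf A^{1/2}\zeta$, where, given $\mathcal F$, the vector $\zeta$ is standard and jointly Gaussian with $F_>$. We enlarge the probability space if $\mathbf A$ is singular. Then $F_>(u^*)\approx\sqrt\alpha\,\zeta$. Set $r^*=\sqrt\alpha\,\zeta-y$.

Let $\hat\Gamma=\nabla F_>(u^*)$, with conditional covariance $\mathcal C$. With $D_i=\operatorname{diag}\varphi'(u_i^*)$, the blocks of $\mathcal C$ are
$$\mathcal C_{ij}=d^{-1}D_i\big(\partial_\rho A_{>m}(q_i,q_j,\rho_{ij})\,I+R_{ij}\big)D_j.$$
Here $R_{ij}$ is a sum of four rank-one terms whose coefficients are second derivatives of $A_{>m}$. This kernel is smooth and vanishes to order $m+1$ at $\rho=0$. So w.h.p. $\|\mathcal C_{ii}\|\le C/d$ and, for $i\ne j$,
$$\|\mathcal C_{ij}\|_F^2\le Cd^{-2}\big(d\rho_{ij}^{2m}+\rho_{ij}^{2m-2}\big).$$
By (10), $\|\mathcal C\|_F^2=o(n)$.

Project $\hat\Gamma$ onto the eigenspaces of $\mathcal C$ with eigenvalue at most $\varepsilon_n$. Then subtract its conditional expectation given $(\mathcal F,\zeta)$, and call the result $\Gamma$. The first step removes total variance at most $\|\mathcal C\|_F^2/\varepsilon_n=o(n)$. The second removes at most $n\varepsilon_n$, because $\zeta$ has $n$ entries. Thus $\Gamma\approx\hat\Gamma$. The covariance of $\Gamma$ is at most $\mathcal C$, so that of each row is at most $CI/d$. As $d\gg\log n$, we get $\max_i\|\Gamma_i\|\le C$.

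*(b)* The formula for $\mathcal C_{ij}$ shows that $\hat\Gamma_i\cdot\hat\Gamma_j$ has conditional mean $a'\mathbf 1_{i=j}+o(1)$ and conditional variance $O(1/d)$, uniformly in $i,j$. The arrays $\Gamma$ and $\hat\Gamma$ have bounded rows, and $\Gamma\approx\hat\Gamma$. Therefore
$$\frac1n\sum_{i,j}M_{ij}\big(\Gamma_i\cdot\Gamma_j-a'\mathbf 1_{i=j}\big)^2=o(1)\tag{11}$$
for any symmetric, nonnegative, $\mathcal F$-measurable weights $M_{ij}$ with bounded row sums.

Take $M_{ij}=(\Theta^*_{ij})^2$ and average over $r^*$ to obtain the first claim. Taking $M_{ij}=1/n$ gives $\|P^*P^{*\top}\|_F=o(n)$, hence the second. The third follows from $\|(\Theta-\Theta^*)P^*\|_F\le C\|P^*\|$. Finally, $\Delta_i=-\sum_jr_j^*\Theta_{ij}^*\Gamma_j$ with $\sum_j(\Theta^*_{ij})^2\|\Gamma_j\|^2\le C$. So $\|\Delta_i\|$ is sub-Gaussian given $(\mathcal F,\Gamma)$, which gives the fourth.

*(c)* As for $\mathbf A$, the Gram matrix $\mathbf B$ of the vectors $\Phi_>(u_i^*)$ satisfies $\|\mathbf B-bI\|_F^2=o(n)$. The Gram matrix $\mathbf B'$ of the vectors $(\Phi_<+\Phi_{\rm rem})(u_i^*)$ is a matrix of rank $o(n)$ plus a positive semidefinite matrix of trace $o(n)$. Let $Q$ project onto the intersection of two spectral subspaces: that of $\mathbf B$ for $[b-\varepsilon_n,b+\varepsilon_n]$, and that of $\mathbf B'$ for $[0,\varepsilon_n]$. Then $Q$ is $\mathcal F$-measurable and $\dim\ker Q=o(n)$, so $Qr^*\approx r^*$. Define
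$$v=-\sum_i(Qr^*)_i\,\Phi_>(u_i^*).$$
The claims about $v(u^*)$, $|v|_n$ and $\gamma$ follow from $\|(\mathbf B-bI)Q\|\le\varepsilon_n$ and $\|Q\mathbf B'Q\|\le\varepsilon_n$.

The linear map $r^*\mapsto v$ has bounded norm, so Lemma 4 gives the Lipschitz bound. This map has rank at most $n$. Hence, by (7) and (10),
$$\mathbb E\big[\|v\|_{L^2}^2\mid\mathcal F\big]\le C\sqrt n\,\|\mathsf P(\Phi_>\otimes\Phi_>)\|_F\le C\sqrt{n\,d^{-m-1}}=o(1).$$

*(d)* The bound on $\Delta_S$ follows from the exponential moment in (b) and Jensen's inequality. For a fixed subspace of dimension $k$, the squared norm of the projection of $r^*$ exceeds $C(k+s)$ with probability at most $e^{-s}$. Take $s=\#S\log(3n/\#S)+2\log n$ and sum over $S$. ■

With $\lambda_t=e^{-\beta t}$ and $s_t=\int_0^t\lambda$, the reference trajectory has features $\bar u=u^*+s_t\Delta$, upper function $G+s_tv$, and residual $\lambda_tr^*$.

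### C.2. Uniform estimates on the reachable functions

Let $\mathbb B=\{\gamma\in\mathcal H:|\gamma|_n\le1\}$, and let $\mathcal G$ be an independent centered Gaussian process with covariance $B$.

**Lemma 7 (Approximation and entropy).**

*(i) Each $\gamma\in\mathbb B$ has a polynomial $\pi_\gamma$ of degree at most $J_0=18(m+1)$ such that, for every fixed $R$,*
$$\sup_{\gamma\in\mathbb B}\int\sup_{\|u'-u\|\le R}\Big(|\gamma-\pi_\gamma|^2+\|\nabla(\gamma-\pi_\gamma)\|^2\Big)(u')\,\mathsf P(du)\to0.$$

*(ii) At each fixed scale, $\mathbb B$ has an $L^2$-net of size $e^{o(n)}$.*

**Proof.** *(i)* Put $J=6(m+1)$. To define $\pi_\gamma$, discard the blocks $j>J$ of $\Phi$, and replace each remaining $\psi_j$ by its Taylor polynomial of degree $J$ at $q=1$.

Let $u'$ be any measurable function of $u\sim\mathsf P$ with $\|u'-u\|\le R+1$, and let $\tilde u'$ be an independent copy. Passing from $u$ to $u'$ changes $h$ by $O(d^{-1/2})$, so (10) still holds for this pair. By (7), the discarded blocks contribute a mean square of at most
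$$\|\gamma\|^2\big(\mathbb EB_{>J}(u',\tilde u')^2\big)^{1/2}\le Cn\,d^{-(J+1)/2}=o(n^{-2}).$$
The Taylor remainders contribute at most $Cn\,\mathbb E|q-1|^{2J+2}=o(n^{-2})$. Choosing $u'$ as a maximizer bounds the supremum of $|\gamma-\pi_\gamma|$ on the ball by $o(1/n)$ in $L^2$.

The Hessian of $\gamma-\pi_\gamma$ has norm at most $C\sqrt n$ everywhere. A difference quotient with step $1/n$ now bounds the gradient.

*(ii)* The integral operator of $B$ on $L^2$ is a sum of three parts. They have, respectively, rank at most $\mathfrak r$, trace $O(1/d)$, and squared Frobenius norm $O(d^{-m-1})$. The number of its eigenvalues above $\varepsilon^2/n$ is therefore at most
$$\mathfrak r+C_\varepsilon\big(n/d+n^2d^{-m-1}\big)=o(n).$$
So $\mathbb B$ lies within $L^2$-distance $\varepsilon$ of its section by a subspace of dimension $o(n)$. By Lemma 1(ii), this section is covered by $e^{Cn/R^2}$ balls of $L^2$-radius $R$. Within the subspace, each is covered by $(CR/\varepsilon)^{o(n)}$ balls of radius $\varepsilon$. Let $n\to\infty$, and then $R\to\infty$. ■

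**Lemma 8 (From the population to the sample).**

*(i) Fix $R,\varepsilon>0$ and any sequence $\varepsilon_n\to0$. W.h.p., every $\gamma\in\mathbb B$ with $\|\gamma\|_{L^2}\le\varepsilon_n$ satisfies $\sup_{\|u-u_i^*\|\le R}\|\nabla\gamma(u)\|\le\varepsilon$ for all but $\varepsilon n$ indices $i$.*

*(ii) There is $c_2\in(0,1)$ such that w.h.p. every $\gamma$ with $\|\gamma\|_{L^2}=1$ and $|\gamma|_n\le c_2$ satisfies $|\gamma(u_i^*)|\ge1/4$ for at least $c_2n$ indices $i$.*

**Proof.** *(i)* By Lemmas 2 and 7(i), uniformly over this class, the set of centers at which the supremum exceeds $\varepsilon/2$ has $\mathsf P$-measure $o(1)$. By (5), this set contains $\varepsilon n$ sample points with probability at most $e^{-nM_n}$, where $M_n\to\infty$. By Lemmas 1(ii) and 4, the class has an $\varepsilon/2$-net of size $e^{Cn/\varepsilon^2}$ for the Lipschitz seminorm, with centers in the class. Take a union bound.

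*(ii)* Lemmas 2 and 7(i) and the Paley–Zygmund inequality give $\mathsf P(|\gamma|\ge1/2)\ge2c_3$ for a constant $c_3>0$. Let $\mathcal A$ be the random set of functions $f$ such that
$$\mathsf P(|f|\ge3/8)\ge c_3\qquad\text{and}\qquad\#\{i:|f(u_i^*)|\ge3/8\}<c_3n/2.$$
By Markov's inequality, there is a constant $s>0$ with the following property. For every $u^*$, with probability at least $1/2$ over $\mathcal G$, the set $\{|s\mathcal G|>1/8\}$ has both $\mathsf P$-measure and empirical measure at most $c_3/4$.

By (5), a fixed $f$ belongs to $\mathcal A$ with probability at most $2e^{-c_4n}$. Fubini's theorem and Markov's inequality give $\mathbb P_{\mathcal G}(s\mathcal G\in\mathcal A)\le e^{-c_4n/2}$ w.h.p.

Suppose that $|\gamma(u_i^*)|\ge1/4$ for fewer than $c_3n/4$ indices. Then $\mathbb P_{\mathcal G}(\gamma+s\mathcal G\in\mathcal A)\ge1/2$, and Lemma 1(iii) gives $1/4\le\exp(c_2^2n/s^2-c_4n/2)$. This is false for small $c_2$ and large $n$. ■

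The next lemma says that, at most samples, reachable functions of bounded $L^2$ norm do not notice the reference displacement, even though that displacement need not be small.

**Lemma 9 (Variation along the reference trajectory).** *There is $\varepsilon_n\to0$ such that the following holds w.h.p. Every $\gamma\in\mathbb B$ with $\|\gamma\|_{L^2}\le1$ admits a set $S_\gamma$ with $\#S_\gamma\le\varepsilon_nn$ and weights $w_i\ge0$ with $\frac1n\sum_{i\notin S_\gamma}w_i^4\le C$. For $i\notin S_\gamma$, $0\le s\le T$, $\|\mathbf e\|\le1$ and $u=u_i^*+s\Delta_i+\mathbf e$, they satisfy*
$$|\gamma(u)-\gamma(u_i^*)|+|\Delta_i\cdot\nabla\gamma(u)|\le\|\gamma\|_{L^2}w_i\|\mathbf e\|+\varepsilon_n,\qquad\|\nabla\gamma(u)\|\le\|\gamma\|_{L^2}w_i+\varepsilon_n.$$

**Proof.** It suffices to prove this with any fixed $\varepsilon>0$ in place of $\varepsilon_n$, and with $C$ independent of $\varepsilon$.

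*Reduction to a few polynomials.* Fix a large $M$ and discard the indices with $\|\Delta_i\|>M$. By Lemma 6(b), their fraction is small when $M$ is large. By Lemma 7(ii), the class contains a net of size $e^{o(n)}$ at an $L^2$-scale tending to zero. For the net point $\gamma_1$ nearest to $\gamma$, write
$$\gamma=(\gamma-\gamma_1)+(\gamma_1-\pi_{\gamma_1})+\pi_{\gamma_1}.$$
For all but $o(n)$ indices $i$, the first two terms have gradient $o(1)$ on the ball of radius $TM+1$ around $u_i^*$. For the first term this is Lemma 8(i). For the second it follows from Lemma 7(i), (5) and a union bound. Also $\|\pi_{\gamma_1}\|_{L^2}=\|\gamma\|_{L^2}+o(1)$. It remains to treat a deterministic family of $e^{o(n)}$ polynomials $\pi$ with $\|\pi\|_{L^2}=1$.

*The weights.* By Lemma 2, (5) and a union bound, w.h.p. every such $\pi$ satisfies
$$\frac1n\sum_i\min\big([\pi](u_i^*),M\big)^8\le C,$$
with $C$ independent of $M$. Discard the at most $Cn/M^8$ indices with $[\pi](u_i^*)>M$, and put
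$$w_i=C\,[\pi](u_i^*)\,(1+\|\Delta_i\|)^{J_0+1}.$$
The fourth-moment bound follows from Cauchy–Schwarz and Lemma 6(b). The retained weights are at most $C_M$. Lemma 2 gives the gradient bound and accounts for the displacement $\mathbf e$. So it is enough to show that $\sup_{s\le T}|\Delta_i\cdot\nabla\pi(u_i^*+s\Delta_i)|=o(1)$ for all but $o(n)$ retained indices, uniformly over the family. Integrating in $s$ then controls the values.

*The direction $\Delta_i$.* Define
$$Z_i(a)=\sum_{k\ge1}\big|\langle\partial^k\pi(u_i^*),(\varphi'(u_i^*)\circ a)^{\otimes k}\rangle\big|,\qquad\mathcal Z_\pi(\Delta)=\frac1n\sum_{i:[\pi](u_i^*)\le M}\psi(\Delta_i)\min(1,Z_i(\Delta_i)).$$
Here $\psi$ is a Lipschitz cutoff, equal to $1$ on the ball of radius $M$ and to $0$ outside radius $M+1$. The function $\mathcal Z_\pi$ is $C_M$-Lipschitz for $|\cdot|_n$.

Let $\Delta'$ be defined like $\Delta$, with $r_i^*$ replaced by $r_i^*\mathbf 1_{|r_i^*|\le M'}$. Given $(\mathcal F,r^*)$, it is centered Gaussian, with covariance of norm $o(1)$ and trace $O(n)$. Its row covariances $\Sigma_i$ thus satisfy $\frac1n\sum_i\|\Sigma_i\|_F^2=o(1)$. For $a\sim\mathcal N(0,\Sigma)$ and a tensor $\mathsf T$, Wick's formula and Cauchy–Schwarz give
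$$\mathbb E\langle\mathsf T,a^{\otimes k}\rangle^2\le(2k-1)!!\,\|\mathsf T\|_F^2\|\Sigma\|_F^k,\qquad\mathbb E\|a\|_4^4\le3\|\Sigma\|_F^2.$$
Hence $\mathcal Z_\pi(\Delta')$ has conditional mean $o(1)$, uniformly in $\pi$. By Gaussian concentration, any fixed deviation has probability at most $e^{-n}$ for large $n$. A union bound gives $\max_\pi\mathcal Z_\pi(\Delta')=o(1)$.

The distance $|\Delta-\Delta'|_n$ is arbitrarily small for large $M'$. Therefore $\max_\pi\mathcal Z_\pi(\Delta)=o(1)$, and likewise $\|\Delta_i\|_4=o(1)$ for all but $o(n)$ indices.

Finally, on $[0,T]$ the curve $s\mapsto\varphi(u_i^*+s\Delta_i)$ differs from its tangent line at $0$ by at most $C\|\Delta_i\|_4^2$, both in value and in derivative. Taylor's formula for $\pi$ gives, for retained indices,
$$\sup_{s\le T}|\Delta_i\cdot\nabla\pi(u_i^*+s\Delta_i)|\le CZ_i(\Delta_i)+C_M\|\Delta_i\|_4^2 .$$
This is $o(1)$ for all but $o(n)$ of them. ■

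### C.3. Comparison with the true trajectory

Put $\mathbf e=u-\bar u$ and $\gamma=g_t-s_tv$. We measure the errors in the residual, the state and the velocity by
$$\delta=|r-\lambda r^*|_n,\qquad\vartheta^2=|\mathbf e|_n^2+|\gamma|_n^2,\qquad D^2=|P-\lambda P^*|_\Theta^2+|\dot g-\lambda v|_n^2.$$
By (8), the quantities $\delta$, $\vartheta$ and $\int_0^TD^2$ are at most $C$. We have $\vartheta_0\approx0$, and Lemma 6(b) gives
$$\frac d{dt}\vartheta^2\le C\vartheta D+o(1).\tag{12}$$
Choose $t_n\to0$ with $\mathfrak r/(nt_n)\to0$. Then (9), (12) and Lemma 6(a) yield
$$|r(t_n)|_n^2\le1+\alpha+o(1),\qquad\vartheta_{t_n}\approx0.\tag{13}$$
All estimates below are uniform in $t\le T$.

**Step 1: the relative energy.** Define
$$X=\langle P,\Theta P^*\rangle_n+\langle\dot g,v\rangle_n,\qquad Y=\langle r,r^*\rangle_n,\qquad\tilde Y_t=1+\alpha-\int_0^tX.$$
Lemma 6 gives $|P^*|_\Theta^2+|v|_n^2\approx\beta(1+\alpha)$. Expand the squares in $\delta^2$ and $D^2$, and use (8), (13) and $\int_0^{t_n}|X|\le C\sqrt{t_n}$. This gives
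$$\frac{\delta_t^2}2+\int_{t_n}^tD^2\le1+\alpha-\lambda_tY_t-2\int_0^t\lambda X+o(1).$$
Since $\lambda_t\tilde Y_t=1+\alpha-\int_0^t\lambda(\beta\tilde Y+X)$, it follows that
$$\frac{\delta_t^2}2+\int_{t_n}^tD^2\le|Y_t-\tilde Y_t|+\int_{t_n}^t\big(\beta|Y-\tilde Y|+|X-\beta Y|\big)+o(1).\tag{14}$$
We show that both differences on the right are of second order in the errors, up to a logarithm. Fix a small constant $\bar\vartheta>0$. Steps 2 and 3 assume $\vartheta\le\bar\vartheta$, and Step 4 assumes $\delta+\vartheta\le\bar\vartheta$.

**Step 2: the size of $\gamma$ as a function.** Let $\theta_i$ be the supremum of $\|\nabla G-\Gamma_i\|$ on the ball of radius $T\|\Delta_i\|+\|\mathbf e_i\|$ around $u_i^*$. Given $\mathcal F$, the coordinates of $\nabla_hG(h(u_i^*))$ are Gaussian with bounded variance, so their maximum is at most $C\sqrt{\log n}$. Lemmas 4 and 6(a) give $\max_i\theta_i\le C$ and $\theta\approx0$. By Cauchy–Schwarz and the fourth moments of $r^*$ and $\Delta$,
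$$\big(\theta_i(1+|r_i^*|+\|\Delta_i\|)\big)_i\approx0.\tag{15}$$

Apply Lemma 9 to $v/C$. On its exceptional set $S_v$, use the Lipschitz bound and Lemma 6(d). We obtain $v(\bar u)\approx v(u^*)\approx-br^*$. By (15) and Lemma 6(b), $G(\bar u)-y\approx(1-\beta^\circ s_t)r^*$. As $1-\beta s_t=\lambda_t$,
$$r-\lambda r^*\approx[G(u)-G(\bar u)]+s_t[v(u)-v(\bar u)]+\gamma(u).\tag{16}$$
In particular $|\gamma(u)|_n\le\delta+C\vartheta+o(1)$. We claim that
$$\|\gamma\|_{L^2}\le C(\delta+\vartheta)+o(1).\tag{17}$$

This is clear if $c_2\|\gamma\|_{L^2}\le|\gamma|_n$. Otherwise, Lemmas 8(ii) and 9 apply to $\hat\gamma=\gamma/\|\gamma\|_{L^2}$. There are $c_2n$ indices with $|\hat\gamma(u_i^*)|\ge1/4$. Remove those in $S_{\hat\gamma}$, those with $\|\mathbf e_i\|>1$, and those with $w_i\|\mathbf e_i\|>1/16$. At most $(C\vartheta+o(1))n$ indices are removed. For small $\bar\vartheta$, at least $c_2n/2$ remain, and each has $|\hat\gamma(u_i)|\ge1/8$. Hence $\|\gamma\|_{L^2}\le C|\gamma(u)|_n$, which proves (17).

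Now apply Lemma 9 to $\gamma/C$. Let $w$ be the sum of the weights for $\gamma/C$ and $v/C$, and put
$$S=S_\gamma\cup S_v\cup\{i:\|\mathbf e_i\|>1\},\qquad\mathfrak n=C(\delta+\vartheta)+o(1).$$
Then $\#S\le(\vartheta^2+o(1))n$. Recall that $g=\gamma+s_tv$ and $\|v\|_{L^2}=o(1)$. For $i\notin S$,
$$|\gamma(u_i)-\gamma(u_i^*)|+|\Delta_i\cdot\nabla g(u_i)|\le\mathfrak nw_i\|\mathbf e_i\|+o(1),\qquad\|\nabla g(u_i)\|\le\mathfrak nw_i+o(1).\tag{18}$$
We also have
$$\big(v(u)-v(\bar u)\big)_{S^c}\approx0,\qquad|v(u)-v(\bar u)|_n\le C\vartheta.\tag{19}$$

**Step 3: the difference $Y-\tilde Y$.** By (8),
$$\int_0^tX=-\langle u-u(0),P^*\rangle_n+\langle g-g_0,v\rangle_n\approx\beta s_t(1+\alpha)-\langle\mathbf e,P^*\rangle_n+\langle\gamma,v\rangle_n.$$
Together with (16) and Lemma 6(c), this gives
$$Y-\tilde Y\approx\big\langle r^*,G(u)-G(\bar u)-(\Gamma_i\cdot\mathbf e_i)_i\big\rangle_n+s_t\big\langle r^*,v(u)-v(\bar u)\big\rangle_n+\big\langle r^*,\gamma(u)-Q\gamma(u^*)\big\rangle_n.$$
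The first term is $o(1)$ by (15). The second is at most $C\vartheta\,\omega(\vartheta)+o(1)$ in absolute value, by (19) and Lemma 6(d).

For the third, write $\gamma(u)-Q\gamma(u^*)=\mathbf a+\mathbf a'$ with $\mathbf a=(\gamma(u)-\gamma(u^*))_{S^c}$. By (18) and the fourth moments of $w$ and $r^*$,
$$|\mathbf a|_n\le C\mathfrak n+o(1),\qquad|\langle r^*,\mathbf a\rangle_n|\le C\mathfrak n\vartheta+o(1).$$
The vector $\mathbf a'=(\gamma(u)-\gamma(u^*))_S+(I-Q)\gamma(u^*)$ lies in $\mathbb R^S+\ker Q$. Its norm satisfies
$$|\mathbf a'|_n\le|\gamma(u)|_n+|Q\gamma(u^*)|_n+|\mathbf a|_n\le C\mathfrak n+o(1).$$
Lemma 6(d) therefore bounds $\langle r^*,\mathbf a'\rangle_n$. Altogether,
$$|Y-\tilde Y|\le C(\delta+\vartheta)\,\omega(\vartheta)+o(1).\tag{20}$$

**Step 4: the difference $X-\beta Y$.** By (8), $\langle\dot g,v\rangle_n=-\langle r,v(u)\rangle_n$. Use $v(\bar u)\approx-br^*$, (19), and $|r_S|_n\le\delta+C\omega(\vartheta)+o(1)$. Then
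$$|\langle\dot g,v\rangle_n-bY|\le C\vartheta\big(\delta+\omega(\vartheta)\big)+o(1).\tag{21}$$

For the other part of $X$, let $S'=S\cup\{i:|r_i-\lambda r_i^*|>1\}$. Then $\#S'\le((\delta+\vartheta)^2+o(1))n$. Outside $S'$ we have $|r_i|\le1+|r_i^*|$ and
$$P_i-\lambda P_i^*=(r_i-\lambda r_i^*)\Gamma_i+r_i\big(\nabla G(u_i)-\Gamma_i\big)+r_i\nabla g(u_i).$$
So (15) and (18) give $|(P-\lambda P^*)_{S'^c}|_n\le C(\delta+\vartheta)+o(1)$. On $S'$, the submatrix bound of Lemma 5 and the triangle inequality give
$$|(P-\lambda P^*)_{S'}|_n\le C|(P-\lambda P^*)_{S'}|_\Theta\le C(D+\delta+\vartheta)+o(1).$$
Thus $\tilde P=P-\operatorname{diag}(r)\Gamma$ satisfies $|\tilde P|_n\le C(D+\delta+\vartheta)+o(1)$. By Lemma 6(b),
$$\langle P,\Theta P^*\rangle_n-\beta^\circ Y=-\langle\tilde P,\Delta\rangle_n+o(1)(1+D).$$
In $\langle\tilde P,\Delta\rangle_n$, the rows outside $S'$ contribute at most $C\mathfrak n\vartheta+o(1)$, by (15) and (18). The rows in $S'$ contribute at most $|\tilde P|_n|\Delta_{S'}|_n$. Lemma 6(d) and (21) now give
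$$|X-\beta Y|\le C(D+\delta+\vartheta)\,\omega(\delta+\vartheta)+o(1)(1+D).\tag{22}$$

**Step 5: closing the estimate.** At $t=t_n$, (13), (14) and (20) give $\delta\approx0$. We work from $t_n$ up to the first time at which $\delta+\vartheta=\bar\vartheta$.

For every $M\ge1$ we have $x^2\le\omega(x)^2\le Mx^2+9e^{-M}$. Insert (20) and (22) into (14) and apply Young's inequality. With $C_1$ independent of $M$,
$$\delta_t^2+\int_{t_n}^tD^2\le C_1\Big(M\vartheta_t^2+M\int_{t_n}^t(\delta^2+\vartheta^2)+e^{-M}\Big)+o(1).$$
From (12) and (13),
$$(C_1+1)M\vartheta_t^2\le\frac12\int_{t_n}^tD^2+CM^2\int_{t_n}^t\vartheta^2+o(1).$$
Adding the two inequalities gives, with $C_2$ independent of $M$,
$$\delta_t^2+M\vartheta_t^2+\frac12\int_{t_n}^tD^2\le C_2M\int_{t_n}^t(\delta^2+M\vartheta^2)+C_2e^{-M}+o(1).\tag{23}$$

On a time interval of length $1/(2C_2)$, Gronwall's inequality bounds the left side by $C_2e^{-M/2}+o(1)$. Let $n\to\infty$ and then $M\to\infty$. It follows that $\delta$, $\vartheta$ and $\int D^2$ are $o(1)$ on this interval. In particular, the stopping time is not reached there.

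This interval contributes $o(1)$ to the integral in (23), so the same argument applies to the next interval. After finitely many repetitions,
$$\sup_{t_n\le t\le T}(\delta_t+\vartheta_t)+\int_{t_n}^TD^2=o(1).\tag{24}$$
Hence $\hat E_t=\frac12|r|_n^2\approx\frac12(1+\alpha)\lambda_t^2$, uniformly on $[t_n,T]$. This proves Theorem 2(a).

### C.4. Fresh inputs

By (3), $U_t(x)=U_0(x)+V_t^\top\Lambda(x)$, where $V_t=-\int_0^t\sum_j\Lambda(x_j)P_j^\top$. The energy identity (8) gives $\|V_t\|_F\le C\sqrt n$. By (8) on $[0,t_n]$ and (24) afterwards, $V_t$ differs from $-s_t\sum_j\Lambda(x_j)P_j^{*\top}$ by $o(\sqrt n)$ in Frobenius norm. Lemmas 5 and 6(b) then give $\|V_t\|=o(\sqrt n)$ in operator norm.

Let $x_\pm=(\pm\boldsymbol\mu+z)/\sqrt p$ and $x^*=z/\|z\|$. Since $\|x_\pm-x^*\|\le Cp^{-1/2}$,
$$\|U_t(x_\pm)-U_t(x^*)\|\le C\sqrt{d/p}+C\|V_t\|/\sqrt p=o(1).$$

Now draw $n$ independent copies of $z$. Their points $U_0(x^*)$ have the same joint law as $u^*$, so Lemmas 5 and 8(i) apply to the copies. Lemma 5 and $\|V_t\|_F\le C\sqrt n$ show that $\|U_t(x^*)-U_0(x^*)\|^2$ has average at most $C$ over them.

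By (17) and (24), $\|g_t\|_{L^2}=o(1)$, while $|g_t|_n\le C$. Apply Lemma 8(i) to $g_t/C$, and Lemma 4 to $G$. For fixed $R$ and all but a fraction $C/R^2+o(1)$ of the copies, the ball of radius $R$ around $U_0(x^*)$ contains both points $U_t(x_\pm)$, and $F_t=G+g_t$ is $C$-Lipschitz on it.

Letting $R\to\infty$ shows that $f_t(x_+)-f_t(x_-)=o(1)$ for all but a vanishing fraction of the copies. The copies are exchangeable, so this holds in probability for a single one. This proves Theorem 2(b). ■
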